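# A Lanczos Method for Successive Positive Definite Systems That Is Nearly Instance Optimal Among Algorithms Robust to Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the number of matrix by vector products needed to solve a given sequence of linear systems with the same symmetric positive definite matrix, in exact arithmetic. We show that this number is governed by the numerical ranks of the low frequency parts of the right hand sides. A Lanczos method that receives the right hand sides one at a time, and saves all its vectors, attains the resulting bound up to logarithmic factors. We prove a corresponding lower bound for every individual problem. It applies to all algorithms, even randomized ones designed for that problem and given all the right hand sides at once, provided they tolerate small additional components belonging to added eigenvalues in the same spectral interval. The two bounds agree up to logarithmic factors in the cost and in the tolerance, and an additive term equal to the numerical rank of the right hand sides.

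## 1. Introduction

Time stepping, continuation and many other computations produce a sequence of linear systems

$$A\,x^{(i)}=b^{(i)},\qquad i=1,2,\dots,k, \tag{1}$$

with the same symmetric positive definite matrix $A$ of order $N$. We measure cost by the number of products with $A$. Let $\lambda_1$ and $\lambda_N$ be the largest and smallest eigenvalues, and let $\kappa=\lambda_1/\lambda_N$. For $k=1$, the minimal residual form of the Lanczos method [13] is optimal in the Krylov subspace for the particular $A$ and $b$ at hand. In the worst case, other algorithms gain at most a constant factor [11], even with randomization [4, 16].

For $k>1$ there are many more ways of spending the products. Block methods [12] require all the right hand sides in advance. For right hand sides that arrive in succession, Parlett [14] proposed to reuse the earlier Lanczos vectors. Saad [15] analysed this proposal, showed that a residual lying almost in an earlier Krylov subspace is handled well by projection alone, and compared the sequential process with the block Lanczos method. Later work includes seed methods [1], projection on previous solutions [8], augmented conjugate gradients [6] and the recycling methods surveyed in [17].

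The available a priori analyses give sufficient conditions for a saving. Some use the eigenvalues of $A$ [2, 12]. Others use the rank of the right hand sides or their smooth dependence on a parameter [1]. To our knowledge, none of them says how much can be saved on a given problem, or whether one method can obtain this saving on all problems. The latter property is known as instance optimality [7].

Our purpose is to answer these two questions. For $s\ge1$, let $E_s$ be the spectral projector of $A$ associated with the eigenvalues not exceeding $\lambda_1/s^2$. Define

$$d(s,\eta)=\min\{\dim\mathcal U:\ \operatorname{dist}(E_sb^{(i)},\mathcal U)\le\eta\ \text{ for all } i\},\qquad W(\eta)=\max_{s\ge1}\ s\,d(s,\eta), \tag{2}$$

where $\mathcal U$ ranges over subspaces. The function $d$ is nonincreasing in both arguments and vanishes for $s>\sqrt\kappa$. We call $d(1,\eta)$ the numerical rank of the right hand sides. Roughly speaking, $W$ charges $s$ products for each direction that is still present below $\lambda_1/s^2$.

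Assume $\|b^{(i)}\|\le1$ and $0<\varepsilon\le1/2$, and let $\ell=\ln(4N\kappa/\varepsilon)$. We will show that a sequential Lanczos method brings all the residual norms below $\varepsilon$ with

$$O\big(\ell^4\,W(\varepsilon/(128\ell))\big)$$

products in total, however large $k$ is. We will also show that, for every problem (1), any algorithm needs at least

$$c\,\ell^{-2}\,W(6\varepsilon)-d(1,6\varepsilon)$$

products, with an absolute constant $c>0$, if it must also succeed on the $\varepsilon$-perturbations of the problem. These are obtained by appending eigenvalues in $[\lambda_N,\lambda_1]$, giving each right hand side a component of norm at most $\varepsilon$ on them, and changing the orthonormal basis. An example will show that the perturbations cannot simply be omitted from the comparison.

We first describe the algorithm. We then bound its total cost and apply the bound to two classes of right hand sides. Finally we prove the lower bound and discuss some practical aspects.

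Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, $\|b^{(i)}\|\le1$ and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. In the analysis we scale $A$ so that $\lambda_1=1$.

## 2. The Lanczos algorithm with delayed projection

Write $K_j(b)=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$ and $K_0(b)=\{0\}$. The procedures of [6, 14, 15] first project a new system on the saved subspace, and then iterate from the projected residual. We reverse this order. The Lanczos recurrence starts from $b^{(i)}$ itself, and the saved subspace enters only when the approximate solution is formed. The reason is that projection can spoil an easy right hand side. An eigenvector, for instance, is solved in one step, but its projected residual is in general no longer an eigenvector.

The second ingredient is a tolerance that decreases slowly during each run. Choose any $\ell\ge\ln(2\kappa/\varepsilon)$ and set

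$$\varepsilon_j=\varepsilon\,(j+1)^{-1/\ell},\qquad j=0,1,2,\dots \tag{3}$$

The algorithm keeps a list of pairs $(u,w)$, initially empty, in which $w=Au$ and the $w$'s are orthonormal.

**Algorithm.** For each new right hand side $b=b^{(i)}$:

1. *Start:* Set $x=\sum(b,w)u$ and $r=b-\sum(b,w)w$, summing over the list. Set $j=0$ and, if $b\ne0$, $v_1=b/\|b\|$.
2. *Iterate:* While $\|r\|>\varepsilon_j$ do:
   - Increase $j$ by one. Compute $Av_j$, and obtain $v_{j+1}$ from the ordinary three term Lanczos recurrence.
   - Orthogonalize $w=Av_j$ against the saved $w$'s, applying the same operations to $u=v_j$.
   - If $w\neq0$, divide $u$ and $w$ by $\|w\|$, save the pair, and set $x:=x+(r,w)u$, $r:=r-(r,w)w$.
3. *Return* $x$.

If the recurrence breaks down, the updated residual is zero and the run ends. Let $m_i$ be the final value of $j$, which is the number of products spent on system $i$, and put

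$$\mathcal V_i=K_{m_1}(b^{(1)})+\dots+K_{m_i}(b^{(i)}).$$

At step $j$ of system $i$, the vector $x$ minimizes $\|b^{(i)}-Ax\|$ over $\mathcal V_{i-1}+K_j(b^{(i)})$. The search space is a familiar one: when the $m_i$ are equal, $\mathcal V_k$ is the block Krylov subspace. What has to be analysed is the choice of the $m_i$ made by (3).

## 3. A bound for the total number of steps

> **Theorem 1:** *Let $\ell\ge\ln(2\kappa/\varepsilon)$ and $\eta=\varepsilon/(128\ell)$. For every sequence of right hand sides of norm at most one, the algorithm returns solutions with residual norms at most $\varepsilon$, and*
> $$\sum_{i=1}^k m_i\le C\,\ell^4\,W(\eta). \tag{4}$$

The proof counts the long runs by means of a determinant. Determinants are used in a similar way in the analysis of greedy reduced bases [5].

**Proof:** The usual Chebyshev estimate bounds the residual norm at step $j\geq 1$ by $2e^{-2j/\sqrt\kappa}\le\kappa/j^2$. For $j\ge2\kappa/\varepsilon$ this is at most $\varepsilon/(j+1)\le\varepsilon_j$. Hence

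$$m_i+1\le(2\kappa/\varepsilon)^2\le e^{2\ell},\qquad \varepsilon_{m_i}\ge\varepsilon/8. \tag{5}$$

Fix an integer $p\ge0$ and let $m=2^p-1$. Call system $i$ *long* if $m_i\ge2m+1$. Let $n_p$ be the number of long systems, and suppose $n_p>0$. Put $\delta=\varepsilon_m$ and $\delta'=\varepsilon_{2m+1}=2^{-1/\ell}\delta$. By (5), $\delta\ge\varepsilon/8$, and we have

$$\delta-\delta'\ge\frac{\delta}{2\ell},\qquad \eta\le\frac{\delta}{16\ell}. \tag{6}$$

Let $s=\max\{1,\,m/\ln(2/\eta)\}$. There is a polynomial $F$ of degree at most $m$ such that $F(0)=1$, $|F|\le1$ on $[0,1]$, and $|F|\le\eta$ on $(s^{-2},1]$. For $s=1$ take $F=1$. Otherwise take the normalized Chebyshev polynomial of $[s^{-2},1]$, which is bounded there by $2e^{-2m/s}$.

The vectors $y_i=F(A)b^{(i)}$ have norm at most one. They all lie within $2\eta$ of a subspace $\mathcal U$ of dimension at most $d(s,\eta)$, namely the image under $F(A)$ of a minimizing subspace in (2).

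Suppose system $i$ is long. We have $b^{(i)}-y_i\in AK_m(b^{(i)})\subset A\mathcal V_i$. The run did not stop at step $m$, and it stopped with a tolerance at most $\delta'$. Therefore

$$\operatorname{dist}(y_i,A\mathcal V_{i-1})>\delta,\qquad \operatorname{dist}(y_i,A\mathcal V_i)=\operatorname{dist}(b^{(i)},A\mathcal V_i)\le\delta'. \tag{7}$$

Consider on $\mathcal U$ the quadratic forms

$$G_i(u)=\operatorname{dist}(u,A\mathcal V_i)^2+\delta^2\|u\|^2 .$$

They decrease with $i$, and their eigenvalues lie in $[\delta^2,1+\delta^2]$. All eigenvalues of $G_{i-1}$ relative to $G_i$ are at least one, so their product is at least any Rayleigh quotient. Take for $u$ the orthogonal projection of $y_i$ on $\mathcal U$. Then (6) and (7) give, for a long system,

$$\frac{\det G_{i-1}}{\det G_i}\ge\frac{G_{i-1}(u)}{G_i(u)}\ge\frac{(\delta-2\eta)^2+\delta^2}{(\delta'+2\eta)^2+\delta^2}\ge1+\frac1{8\ell}.$$

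Multiplying over all $i$, we obtain

$$n_p\le9\ell\,\ln(1+64/\varepsilon^2)\;d(s,\eta).$$

Since $2^p\le2s\ln(2/\eta)$, it follows that $2^pn_p\le C\ell^3W(\eta)$. Finally $\sum_im_i\le\sum_p2^{p+2}n_p$, and by (5) at most $3\ell$ terms of this sum are nonzero. □

The bound contains neither $k$ nor $N$. It holds for the sequence that actually occurs, so $b^{(i)}$ may depend in any way on the earlier computed solutions. The filters and the subspaces in (2) belong to the proof only, and the algorithm never computes them.

The theorem also says in what sense the right hand sides need to be related. They may be mutually orthogonal, as long as their low frequency parts are nearly dependent. We now give two examples.

## 4. Unknown Krylov subspaces and sources on a curve

The estimate of [15] concerns a residual close to a Krylov subspace that has already been generated. The next result allows the subspace and its starting vectors to be unknown.

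> **Proposition 1:** *Let $\ell,\eta$ be as in Theorem 1. Suppose there are unit vectors $z_1,\dots,z_q$ and polynomials $p_{ij}$ of degree at most $n_j$, bounded in modulus by $\beta\ge1$ on $[0,\lambda_1]$, such that*
> $$\Big\|b^{(i)}-\sum_{j=1}^q p_{ij}(A)z_j\Big\|\le\eta/2\qquad\text{for all } i.$$
> *Then the total number of products is at most*
> $$C\ell^4\Big(\sum_j n_j+q\sqrt\kappa\,\ln(4q\beta/\eta)\Big).$$

**Proof:** Bernstein's inequality for the growth of a polynomial outside $[0,1]$ gives $|p_{ij}(\lambda)|\le\beta\exp(2n_j|\lambda|^{1/2})$ for complex $\lambda$. This is at most $\beta e^{3n_j/s}$ on the circle $|\lambda|=2/s^2$. By Cauchy's estimates, the first

$$t_j=\lceil5n_j/s+\log_2(4q\beta/\eta)\rceil$$

terms of the Taylor series approximate $p_{ij}$ on $[0,s^{-2}]$ to within $\eta/(2q)$. Thus $E_sb^{(i)}$ is within $\eta$ of $\sum_jK_{t_j}(E_sz_j)$, and $d(s,\eta)\le\sum_jt_j$. Multiply by $s\le\sqrt\kappa$ and apply Theorem 1. □

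Now let the unknowns be indexed by the grid $\{1,\dots,n\}^\nu$. Let $\Delta$ be the Dirichlet Laplacian on this grid, with diagonal entries $2\nu$ and entries $-1$ between neighbours.

> **Proposition 2:** *Suppose that $A$ couples only grid points at distance at most one in the maximum norm, and that $A-c_0\lambda_1\Delta$ is positive semidefinite for some $c_0>0$. Suppose all the $b^{(i)}$ are supported in a connected set $\Gamma$ of grid points. Then the total number of products is at most $C\ell^{\nu+4}(n+|\Gamma|)$, where $C$ depends only on $\nu$ and $c_0$.*

**Proof:** For $s\le2$ we use $d(s,\eta)\le|\Gamma|$. Let $s>2$, $\tau=s^{-2}$ and $m=\lceil s\ln(2/\eta)\rceil$. Let $F$ be the Chebyshev polynomial of degree $m$ for $[4\tau,1]$, normalized by $F(\tau)=1$. Then $F\ge1$ on $[0,\tau]$ and $|F|\le\eta$ on $[4\tau,1]$.

Let $\Omega$ be the set of grid points within distance $m$ of $\Gamma$, and let $A_\Omega$ be the corresponding principal submatrix. By locality, $F(A)b^{(i)}=F(A_\Omega)b^{(i)}$. This vector is within $\eta$ of the span $\mathcal U$ of the eigenvectors of $A_\Omega$ with eigenvalues less than $4\tau$. Applying $E_s$, and then the inverse of $F(A)$ on the range of $E_s$, is a contraction. Hence $d(s,\eta)\le\dim\mathcal U$.

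Partition $\mathbb Z^\nu$ into cubes of side $\sigma=\max\{1,\lfloor\sqrt{c_0}\,s\rfloor\}$. Let $v$ be supported in $\Omega$ and have mean zero on every cube. If $\sigma=1$ then $v=0$. Otherwise the discrete Poincaré inequality gives

$$(Av,v)\ge4c_0\sigma^{-2}\|v\|^2\ge4\tau\|v\|^2.$$

So $\dim\mathcal U$ is at most the number of cubes that meet $\Omega$. By walking around a spanning tree of $\Gamma$, we cover $\Omega$ with at most $1+2|\Gamma|/m$ balls of radius $2m$. Each ball meets at most $(4m/\sigma+2)^\nu$ cubes. Therefore $s\,d(s,\eta)\le C\ell^\nu(s+|\Gamma|)$. Since only $s\le\sqrt\kappa\le Cn$ contributes to $W$, Theorem 1 completes the proof. □

When $\Gamma$ is a curve of $O(n)$ points, all sources on it together cost only a polylogarithmic multiple of the classical bound for *one* system. No smoothness of the coefficients is needed, and the algorithm is told nothing about the grid.

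As an example, take $n$ point sources on a line for the five point Laplacian. They are orthonormal, so their rank suggests no saving. Ignoring logarithms, separate solves give a bound of $n^2$ products, the block estimate of [12] gives $n^{3/2}$, and Proposition 2 gives $n$.

## 5. A lower bound for each problem

We wish to compare the algorithm with the best algorithm designed for a given problem. Such a competitor must be prevented from reading the answer off its data. Suppose that

$$b^{(2)}=b^{(1)}+\delta A^{-1}b^{(1)}$$

with $\delta$ very small. Then $(b^{(2)}-b^{(1)})/\delta$ solves both systems to the required tolerance, in any orthonormal basis, with no products at all. A sequential method, in contrast, faces an arbitrary single system. The competitor is exploiting information that lies far below the tolerance. The following definition limits this possibility.

An *$\eta$-perturbation* of (1) is a problem with data

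$$Z^T(A\oplus A')Z,\qquad Z^T(b^{(i)}\oplus z^{(i)}),\quad i=1,\dots,k, \tag{8}$$

where $Z$ is orthogonal, $A'$ is symmetric of any order with spectrum in $[\lambda_N,\lambda_1]$, and $\|z^{(i)}\|\le\eta$.

Let $Q(\eta,\varepsilon)$ be the least $Q$ for which some algorithm, using at most $Q$ products, brings all $k$ residual norms to at most $\varepsilon$ with probability at least $1/2$ on each $\eta$-perturbation. The algorithm may depend arbitrarily on the unperturbed problem. It receives all the right hand sides at once, chooses its products adaptively, and may use random numbers and unlimited computation. It has access to the matrix in (8) only through products.

> **Theorem 2:** *For every problem (1) with $\|b^{(i)}\|\le1$ and all $0<\eta\le\varepsilon\le1/2$,*
> $$Q(\eta,\varepsilon)+d(1,6\varepsilon)\ \ge\ \frac{c}{\ell^2}\sqrt{\frac\eta\varepsilon}\;W(6\varepsilon),\qquad \ell=\ln(4N\kappa/\varepsilon). \tag{9}$$

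The proof uses three lemmas. The first replaces a general algorithm by polynomials. Reductions of this type go back to Nemirovsky [11] and, for randomized algorithms, to Chewi et al. [3]. We need a form in which each product contributes only one polynomial.

> **Lemma 1:** *Let $\hat A$ be symmetric and let $\hat b^{(1)},\dots,\hat b^{(k)}$ be given. Let $A_n$ be the direct sum of $n$ copies of $\hat A$, and place the $\hat b^{(i)}$ in the first copy. Suppose that for every $n$ an algorithm with $Q$ products solves each problem $(Z^TA_nZ,\ Z^T\hat b^{(i)})$, $Z$ orthogonal, to tolerance $\varepsilon$ with probability at least $1/2$. Then there are polynomials $p_t(\lambda)$ and $x_i(\lambda)$, with values in $\mathbb R^k$, such that*
> $$p_t\in\mathbb R^k+\lambda\operatorname{span}\{p_1,\dots,p_{t-1}\},\qquad x_i\in\mathbb R^k+\lambda\operatorname{span}\{p_1,\dots,p_Q\}, \tag{10}$$
> *and the components $\varphi_{ij}$ of $\varphi_i=e_i-\lambda x_i$ satisfy*
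> $$\Big\|\sum_j\varphi_{ij}(\hat A)\hat b^{(j)}\Big\|\le\frac{2\varepsilon}{\sqrt3},\qquad i=1,\dots,k. \tag{11}$$

**Proof:** Draw $Z$ from the Haar distribution on the orthogonal matrices that fix all the $\hat b^{(i)}$. We maintain a subspace $\mathcal K$, initially their span.

Go through the $Q$ vectors that the algorithm multiplies, and then through its $k$ outputs. Whenever such a vector is not in $\mathcal K$, normalize its component orthogonal to $\mathcal K$, call the result $u$ a *free vector*, and add it to $\mathcal K$. Add each product to $\mathcal K$ when it is returned.

This process can be run by revealing $Z$ or $Z^T$ on one vector at a time, so that $Z$ is known exactly on $\mathcal K$. By invariance of Haar measure, the remaining part of $Z$ stays uniformly distributed. Thus, conditionally on the past, the image $Zu$ of a new free vector is uniform on the unit sphere of a subspace of codimension at most $2k+2Q$.

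Let $\Pi$ range over the eigenprojectors of $A_n$, and let $P$ be the projector on the first copy. Each $\Pi$ commutes with $P$, and its rank is a fixed positive fraction of the order of $A_n$. As $n\to\infty$, the following limits hold in probability:

- $\|\Pi Zu\|^2$ tends to that fraction;
- $(\Pi Zu,\Pi Zu')\to0$ for distinct free vectors $u,u'$;
- $\|PZu\|\to0$.

The vectors $\Pi Zu$ are bounded in number and span an $A_n$-invariant subspace $\mathcal G$. By the limits above, with probability tending to one, $\|Pv\|\le\|v\|/2$ for all $v\in\mathcal G$. Fix an outcome for which this holds and the algorithm succeeds.

By induction on $t$, the image under $Z$ of the $t$-th vector multiplied is $\sum_jp_{tj}(A_n)\hat b^{(j)}$ plus an element of $\mathcal G$, with $p_t$ as in (10). The same holds for the outputs, with polynomials $x_i$. The image of the $i$-th residual is therefore $y+v$, where $y=Py$ is the vector in (11) and $v\in\mathcal G$. Hence

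$$\varepsilon^2\ge\|y+v\|^2\ge\|y\|^2-\|y\|\,\|v\|+\|v\|^2\ge\tfrac34\|y\|^2.\qquad\square$$

We must now choose the perturbation. Independent perturbations of the $b^{(i)}$ would not suffice, since an algorithm could average them out over repeated right hand sides. We will make the perturbation a linear function of $E_sb^{(i)}$, through a suitable inner product.

Fix $s\ge2$ with $d=d(s,6\varepsilon)\ge1$, and write $\tau=s^{-2}$ and $a=\lambda_N$. Then $a\le\tau$. Let $\mathcal E$ be the range of $E_s$, and set

$$y_i=\frac{E_sb^{(i)}}{4\varepsilon},\qquad X=\frac{A-aI}{1-a}\Big|_{\mathcal E},\qquad B=\frac{X}{2\tau}.$$

The spectrum of $X$ lies in $[0,\tau]$, so $\|B\|\le1/2$. The next construction adapts the optimal designs of Kiefer and Wolfowitz [10].

> **Lemma 2:** *There is an inner product on $\mathcal E$, with norm $|\cdot|$, such that*
> $$|y_i|\le1,\qquad |By|\le|y|,\qquad e^{-C\ell}\|y\|\le|y|\le\tfrac2{\sqrt3}\|y\| \tag{12}$$
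> *for all $i$ and all $y\in\mathcal E$. Moreover, any subspace that is within $|\cdot|$-distance $1/2$ of every $y_i$ has dimension at least $c\,d/\ell$.*

**Proof:** For weights $\omega_i\ge0$ define

$$G_0=\sum_i\omega_iy_iy_i^T,\qquad G=I+\sum_{l\ge0}B^lG_0B^l,\qquad H=\sum_{l\ge0}B^lG^{-1}B^l .$$

Choose the weights to maximize $\ln\det G-\sum_i\omega_i$. A maximum exists because the first term grows only logarithmically. Put $|y|^2=y^THy$. The derivative of the objective with respect to $\omega_i$ is $|y_i|^2-1$. Hence $|y_i|\le1$, with equality when $\omega_i>0$. It follows that

$$\omega:=\sum_i\omega_i=\sum_i\omega_i|y_i|^2=\operatorname{tr}(I-G^{-1})\le N. \tag{13}$$

In particular $\|G_0\|\le N/(16\varepsilon^2)$ and $\|G\|\le e^{C\ell}$. The rest of (12) follows from $BHB\le H$ and $G^{-1}\le H\le\frac43I$.

By (13), $G$ has at most $2\omega$ eigenvalues that are at least $2$. Since $y_i^TG^{-1}y_i\le1$, each $y_i$ is within Euclidean distance $\sqrt2$ of the span of their eigenvectors. As $4\sqrt2<6$, this gives $d\le2\omega$.

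For $|v|=1$, the inequalities $B^lG_0B^l\le G$ and $G\ge I$ yield

$$\sum_i\omega_i(y_i^THv)^2\le\|G_0^{1/2}HG_0^{1/2}\|\le\sum_{l\ge0}\min\{1,\,4^{-l}\|G_0\|\}\le C\ell .$$

Sum this over a $|\cdot|$-orthonormal basis of a subspace $\mathcal U$ as in the statement. Each $y_i$ with $\omega_i>0$ has a projection on $\mathcal U$ of squared norm at least $3/4$. Thus $\frac34\omega\le C\ell\dim\mathcal U$. □

The third lemma is the central one. Markov's inequality controls a polynomial in terms of its degree, but the polynomials (10) may have degree as large as $Q$ and may mix the right hand sides at every step. We show that, after $O(hQ)$ linear conditions are imposed, they behave near the origin like polynomials of degree $1/h$.

Let $0<h\le1/2$ and $\rho=1-h$. On square summable sequences $f=(f_0,f_1,\dots)$, define

$$(Lf)_j=f_{j+1},\qquad D=I-L,\qquad J=\tfrac14(2I-L-L^T).$$

The spectrum of $J$ is $[0,1]$. Let $g$ be the unit vector with entries $g_j=\sqrt{1-\rho^2}\,\rho^j$, and let $P_0$ be the projector on the first unit vector $e_0$. Direct calculation gives

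$$Lg=\rho g,\qquad (4\rho J+h^2)g=g_0e_0,\qquad 4LJ=-D^2,\qquad 4JL=-D^2+P_0, \tag{14}$$

and $g_0^2\ge h$. We let the same operators act on sequences with entries in $(\mathcal E,|\cdot|)$.

For a polynomial $\psi(\xi)=\sum_l\xi^l\psi_l$ with coefficients in $\mathcal E$, define

$$\hat\psi=\sum_lJ^lg\otimes\psi_l,\qquad \|\psi\|_g=\|\hat\psi\|,\qquad (S\psi)(\xi)=\frac{\psi(\xi)-\psi(0)}{\xi}.$$

The vectors $J^le_0$ are linearly independent, so by (14) the vectors $J^lg$ are too. Thus $\|\cdot\|_g$ is a norm.

> **Lemma 3:** *Let $p_1,\dots,p_Q$ be polynomials with values in $\mathcal E$, let $\mathcal X_t=\operatorname{span}\{p_1,\dots,p_t\}$, and assume that $p_t\in\mathcal E+\mathcal X_{t-1}+\xi\mathcal X_{t-1}$ for every $t$. Then the space*
> $$\mathcal P=\mathcal E+\xi\mathcal E+\mathcal X_Q+\xi\mathcal X_Q+\xi^2\mathcal X_Q$$
> *is invariant under $S$. It has a subspace $\mathcal P_0$ of codimension at most $4hQ$ on which*
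> $$|\psi(0)|\le C_1\|\psi\|_g,\qquad \|S\psi\|_g\le C_1h^{-2}\|\psi\|_g,\qquad C_1=2200. \tag{15}$$

**Proof:** By induction $S\mathcal X_t\subset\mathcal X_{t-1}$, and so $S\mathcal P\subset\mathcal P$. Let $\mathcal F=\{\hat\psi:\psi\in\mathcal P\}$. We have

$$\hat\psi=g\otimes\psi(0)+J\,\widehat{S\psi},\qquad L\hat\psi=\rho\,g\otimes\psi(0)-\tfrac14D^2\,\widehat{S\psi}. \tag{16}$$

Induction on the degree of $\psi$ shows that $L\mathcal F\subset\mathcal F$. The operator $D$ is injective on square summable sequences, so it is invertible on the finite dimensional space $\mathcal F$.

We first count the small singular values of $D$ on $\mathcal F$. Let $\mathcal M_t=\{(L-\rho)\hat p:\ p\in\mathcal X_t\}$ and $\mathcal M=\mathcal M_Q$. From $(L-\rho)g=0$ and $4LJ=-D^2$ we obtain $L\mathcal M_t\subset\mathcal M_{t-1}$ by induction. Thus $L$ is nilpotent on $\mathcal M$. Using also $16L^2J^2=D^4$, we obtain

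$$L^2(L-\rho)\mathcal F\subset\mathcal M. \tag{17}$$

The operator $R=h(I-\rho L)^{-1}$ satisfies $\|R\|\le1$ and $(Rf,f)\ge0$ for all $f$. It maps $\mathcal M$ into itself, and by nilpotency its trace there is $h\dim\mathcal M\le hQ$. (Trace identities of this kind are familiar from the theory of Volterra operators [9].)

Suppose that $f\in\mathcal F$ and $\|Df\|\le h\|f\|/20$. By (17), the vector

$$\tilde f=h^{-1}L^2(L-\rho)f=L^2f-h^{-1}L^2Df$$

belongs to $\mathcal M$. It satisfies $\|\tilde f-f\|\le(2+h^{-1})\|Df\|\le\|f\|/10$. Also $f-Rf=\rho(I-\rho L)^{-1}Df$ has norm at most $\|f\|/20$. Consequently

$$\|R\tilde f-\tilde f\|\le\tfrac14\|f\|\le\tfrac12\|\tilde f\|,\qquad\text{and so}\qquad (R\tilde f,\tilde f)\ge\tfrac12\|\tilde f\|^2 .$$

On a subspace consisting of such vectors $f$, the map $f\mapsto\tilde f$ is injective. Comparison with the trace of $R$ shows that the dimension of such a subspace is at most $2hQ$. Hence $\|D^{-1}f\|\le20\|f\|/h$ on a subspace $\mathcal F_1\subset\mathcal F$ of codimension at most $2hQ$.

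Let $\mathcal P_0$ consist of the $\psi$ with $\hat\psi\in\mathcal F_1\cap D\mathcal F_1$. Its codimension is at most $4hQ$. For such a $\psi$ with $\|\psi\|_g=1$, put $u=D^{-2}\hat\psi$. Then $\|Du\|\le20/h$ and $\|u\|\le400/h^2$, so

$$|u_0|^2=\|u\|^2-\|Lu\|^2\le2\|u\|\,\|Du\|\le16000\,h^{-3}.$$

Since $Dg=hg$, the second identity in (16) gives

$$\widehat{S\psi}=4\rho h^{-2}\,g\otimes\psi(0)-4Lu. \tag{18}$$

Substitute this in the first identity of (16) and use (14):

$$\hat\psi=h^{-2}g_0\,e_0\otimes\psi(0)+D^2u-e_0\otimes u_0 .$$

As $D^2u=\hat\psi$, we find $\psi(0)=h^2u_0/g_0$, whence $|\psi(0)|\le127$. Now (18) gives $\|S\psi\|_g\le(508+1600)h^{-2}$. □

**Proof of Theorem 2:** Choose $s$ with $s\,d(s,6\varepsilon)=W(6\varepsilon)$, which we may assume positive. Let $Q=Q(\eta,\varepsilon)$ and

$$h=\frac{15C_1}{s}\sqrt{\frac\varepsilon\eta}.$$

If $h>1/2$, then (9) follows from $d(s,6\varepsilon)\le d(1,6\varepsilon)$. If $Q>N\sqrt\kappa$, it follows from $W\le N\sqrt\kappa$. So assume $h\le1/2$ and $Q\le N\sqrt\kappa$, and use the notation of Lemmas 2 and 3.

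Let $T$ be the tridiagonal matrix of order $Q+2$ that the Lanczos algorithm produces from $J$ and $g$. Its spectrum lies in $[0,1]$, and $\|p(T)e_1\|=\|p(J)g\|$ for every polynomial $p$ of degree at most $Q+1$. On $\mathbb R^{Q+2}\otimes\mathcal E$, written in a basis that is orthonormal for the inner product of Lemma 2, take

$$A'=aI+(1-a)\,T\otimes I,\qquad z^{(i)}=\eta\,e_1\otimes y_i .$$

Apply Lemma 1 to $\hat A=A\oplus A'$ and $\hat b^{(i)}=b^{(i)}\oplus z^{(i)}$. All the problems occurring in that lemma are $\eta$-perturbations of (1).

Change the variable by $\lambda=a+(1-a)\xi$, and multiply the polynomials of Lemma 1 by the matrix $Y=[y_1,\dots,y_k]$. By (10), the polynomials $Yp_t$ satisfy the hypothesis of Lemma 3, and $\psi^{(i)}=Y\varphi_i$ belongs to the resulting space $\mathcal P$. All elements of $\mathcal P$ have degree at most $Q+1$.

The value $\lambda=0$ corresponds to $\xi_0=-a/(1-a)$, and $|\xi_0|\le2\tau$. Write $\psi[X]=\sum_lX^l\psi_l$. Using $\varphi_i=e_i$ at $\lambda=0$, and the components of (11) in $\mathcal E$ and in the added block, we get

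$$\psi^{(i)}(\xi_0)=y_i,\qquad |\psi^{(i)}[X]|\le\frac13,\qquad \|\psi^{(i)}\|_g\le\frac{2\varepsilon}{\sqrt3\,\eta}. \tag{19}$$

We will show that $\psi(\xi_0)$ and $\psi[X]$ are close on a subspace of small codimension. First we need the crude bound

$$|\psi[X]|\le e^{C\ell}\|\psi\|_g\qquad\text{for all }\psi\in\mathcal P. \tag{20}$$

To prove it, expand $\psi=\sum_{j\le Q+1}U_j(1-2\xi)\,c_j$ in Chebyshev polynomials of the second kind. Since $U_j(I-2J)e_0=e_j$, (14) shows that the sequence $(c_j)$ equals $g_0^{-1}(4\rho J+h^2)\hat\psi$. Its norm is at most $4h^{-1/2}\|\psi\|_g$. Now (20) follows from $\|U_j(I-2X)\|\le j+1$, the comparison of norms in (12), and the inequalities $h\ge\kappa^{-1/2}$ and $Q\le N\sqrt\kappa$.

Put $\theta=2\tau C_1/h^2$, so that $\theta\le\eta/(100C_1\varepsilon)$. Choose a positive integer $q=O(\ell)$ for which $\theta^{q-1}$ times the factor in (20) is at most one. For $\psi\in\mathcal P$ let $\chi=(I-\xi_0S)^{-1}\psi$, which is defined because $S$ is nilpotent on $\mathcal P$. Let $\mathcal P_*$ be the subspace on which

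$$\psi,\ S\psi,\ \dots,\ S^{q-1}\psi,\ \chi,\ S\chi\ \in\ \mathcal P_0 .$$

Its codimension is at most $4hQ(q+2)$.

Let $\psi\in\mathcal P_*$. By (15), $\|(2\tau S)^l\psi\|_g\le\theta^l\|\psi\|_g$ for $l\le q$. Moreover

$$\psi[X]-\psi(0)=\sum_{l=1}^{q-1}B^l\big((2\tau S)^l\psi\big)(0)+B^q\big((2\tau S)^q\psi\big)[X].$$

Thus (12), (15) and (20) give $|\psi[X]-\psi(0)|\le3C_1\theta\|\psi\|_g$.

Next, $\chi(0)=\psi(\xi_0)$ and $\psi=\chi-\xi_0S\chi$. By (15), $\|\chi\|_g\le2\|\psi\|_g$, and

$$|\psi(\xi_0)-\psi(0)|=|\xi_0|\,|(S\chi)(0)|\le2C_1\theta\|\psi\|_g .$$

Hence the linear map $\Phi\psi=\psi(\xi_0)-\psi[X]$ satisfies

$$|\Phi\psi|\le\frac{\eta}{20\varepsilon}\|\psi\|_g\qquad\text{on }\mathcal P_*. \tag{21}$$

Let $\mathcal U$ be the image under $\Phi$ of the orthogonal complement of $\mathcal P_*$ in $\mathcal P$. We have $y_i=\psi^{(i)}[X]+\Phi\psi^{(i)}$. By (19) and (21), the $|\cdot|$-distance from $y_i$ to $\mathcal U$ is at most $\frac13+\frac1{10\sqrt3}<\frac12$. Lemma 2 now yields

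$$c\,d/\ell\le\dim\mathcal U\le4hQ(q+2).$$

Therefore $Q\ge c\,d/(h\ell^2)$, which implies (9). □

The two theorems together give the announced comparison.

> **Corollary:** *Let $\ell=\ln(4N\kappa/\varepsilon)$ and $\eta=\varepsilon/(256\ell)$. For every problem (1) with $\|b^{(i)}\|\le1$,*
> $$c\,\ell^{-5/2}\,W(6\varepsilon)-d(1,6\varepsilon)\ \le\ Q(\eta,\varepsilon)\ \le\ C\ell^4\,W(\eta), \tag{22}$$
> *and the algorithm of Section 2, run with tolerance $\varepsilon$, satisfies*
> $$\sum_im_i\le C\ell^6\big(Q(\eta/6,\eta/6)+d(1,\eta)\big). \tag{23}$$

**Proof:** The lower bound in (22) is (9). An $\eta$-perturbation has the same $\kappa$ as (1), and its value of $W(2\eta)$ is at most the original $W(\eta)$. Apply Theorem 1 to it, after halving its right hand sides and the tolerance so that the norms are at most one. This gives the upper bound in (22). For (23), Theorem 1 gives $\sum_im_i\le C\ell^4W(\eta)$, and we bound $W(\eta)$ by Theorem 2 with both parameters equal to $\eta/6$. □

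The additive term in (23) is at most $k$. It is also a lower bound for any competitor whose solutions lie in the span of the vectors it has multiplied by $A$, since its products then approximate all the $b^{(i)}$. For such competitors, subject to the perturbations and the change of tolerance in (23), knowing the problem in advance and having all the right hand sides at once is worth at most a polylogarithmic factor.

## 6. Practical considerations

The algorithm needs no spectral information apart from $\ell$, for which a crude upper bound on $\kappa$ is sufficient. By (5), the rule (3) never asks for more than eight times the requested accuracy. No run is longer than a run of the ordinary minimal residual method with tolerance $\varepsilon/8$ on the same system.

The results have the following limitations.

- Only products with $A$ are counted. If their total is $M$, the algorithm stores up to $2M$ vectors and spends $O(NM(M+k))$ operations on orthogonalization and projection. It is intended for problems in which the products dominate the cost.
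- The analysis assumes exact arithmetic, and we report no numerical experiments.
- The powers of $\ell$ have not been optimized. The two sides of (22) evaluate $W$ at different tolerances, and they can be far apart when many directions have sizes between these tolerances.
- The perturbations (8) may add eigenvalues anywhere in $[\lambda_N,\lambda_1]$. Theorem 2 does not exclude a faster method that relies on the exact absence of components in gaps of the spectrum.
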